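# A Direct Proof of Locality for Truncated Hitting Times

Claude

*Autonomous unpublished manuscript*

## Abstract

Sarkar, Moore and Prakash (2008) proved that in any graph at most $T^2/(T-T')$ nodes lie within $T$-truncated hitting time $T'<T$ of a given node. In this paper we give a simpler proof. It is a one-line induction on the recursion that defines truncated hitting time, and it uses only the fact that each row of the transition matrix is a probability vector. It gives the better bound $T(T+1)/(2(T-T'))$. The same inequality yields locality of truncated commute times for most nodes, and a variant of the induction determines the exact worst case over weighted directed graphs.

## 1. Introduction

Proximity search asks for the nodes of a graph that are closest to a query node. When closeness is measured by random walks of at most $T$ steps, one would like the number of close nodes to be small however large the graph is. Counting hops does not give this, since every node may be adjacent to the query. Sarkar, Moore and Prakash (2008), cited below as SMP, prove two kinds of guarantee for truncated hitting times.

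**Locality:** Their Theorem 4.1 states that for $T'<T$ at most $T^2/(T-T')$ nodes are within $T$-truncated hitting time $T'$ of any node. This is the structural result of their paper, and we take it as the main theorem.

**Sampling:** Their Theorems 3.1 and 3.2 bound the number of simulated walks needed to estimate and rank hitting times. Both are applications of Hoeffding's inequality.

The original proof of locality is already short, but it makes a detour through hitting probabilities, first-arrival probabilities and powers of the transition matrix. None of these is needed. Our contributions are: 1) We prove the locality theorem directly from the definition, with a constant that is better by a factor $2T/(T+1)$. 2) We deduce the commute time bound of SMP without a case split. 3) We find the exact worst case over weighted directed graphs. 4) As a side result, we shorten the proof of their top-$k$ sampling bound.

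Section 2 gives the definitions and recalls the original argument. The new proof is in section 3, followed by its consequences. Section 4 treats sampling, and section 5 discusses related work.

## 2. Background

Let $G=(V,E)$ be a weighted graph on $n$ nodes, directed or undirected, with transition matrix $P=(p_{ij})$. Thus $p_{ij}\ge 0$ and $\sum_j p_{ij}=1$ for every $i$. We make no assumption on connectivity, degrees or reversibility.

### 2.1. Definitions

**Truncated hitting time $h^T_{ij}$:** For an integer $T\ge0$, Sarkar and Moore (2007) and SMP set $h^T_{ij}=0$ if $i=j$ or $T=0$, and otherwise

$$h^T_{ij}=1+\sum_k p_{ik}\,h^{T-1}_{kj}. \tag{1}$$

**Truncated commute time $c^T_{ij}$:** This is $h^T_{ij}+h^T_{ji}$.

Let $\tau_j$ be the first time at which a random walk from $i$ is at $j$. Conditioning on the first step shows that $E[\min(\tau_j,T)]$ satisfies the same recursion, so it equals $h^T_{ij}$. Our proof of locality does not use this fact.

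### 2.2. The Original Proof (Sarkar, Moore & Prakash, 2008)

SMP start from the random walk interpretation and proceed in four steps.

1. A Markov-type inequality shows that a node with $h^T_{ij}\le T'$ is hit before time $T$ with probability at least $(T-T')/T$.
2. This probability is split according to the time $t$ of first arrival.
3. Each first-arrival probability is bounded by the entry $(P^t)_{ij}$.
4. The sums over $j$ and $t$ are exchanged, and each row of $P^t$ is summed.

## 3. Locality of $h^T$

The idea is to add up the savings $T-h^T_{ij}$ over the targets $j$. A node saves $T$ on itself. Its saving on any other target is an average of savings at horizon $T-1$, with weights that do not depend on the target. So the total grows by at most $T$ when the horizon goes from $T-1$ to $T$.

**Theorem 3.1** *For any graph, any node $i$, any integer $T\ge1$ and any real $T'<T$, the number of nodes $j$ with $h^T_{ij}\le T'$, counting $i$ itself, is at most*

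$$B=\frac{T(T+1)}{2(T-T')}\le\frac{T^2}{T-T'}.$$

**Proof:** We show by induction on $T\ge 0$ that, for every node $i$ and every set $S$ of nodes,

$$\sum_{j\in S}\bigl(T-h^T_{ij}\bigr)\le \frac{T(T+1)}2. \tag{2}$$

For $T=0$ both sides are zero. For $T\ge1$ the term $j=i$, if present, equals $T$. Applying (1) to the other terms and then using the induction hypothesis gives

$$\sum_{j\in S}\bigl(T-h^T_{ij}\bigr)\;\le\; T+\sum_k p_{ik}\sum_{j\in S\setminus\{i\}}\bigl(T-1-h^{T-1}_{kj}\bigr)\;\le\; T+\frac{(T-1)T}{2}=\frac{T(T+1)}2 .$$

For $S=\{j: h^T_{ij}\le T'\}$, the left side of (2) is at least $|S|(T-T')$. ∎

This is the entire proof. It uses no random variables or matrix powers, and none of the four steps of section 2.2.

If one prefers to define $h^T_{ij}$ as $E[\min(\tau_j,T)]$, then (2) is just as quick. A walk first reaches distinct nodes at distinct times, so along any one walk the nonzero savings $T-\min(\tau_j,T)$ are distinct members of $\{1,\dots,T\}$. They add up to at most $T(T+1)/2$, and taking expectations gives (2). This also locates the loss in the original proof: its first step credits every arrival with a saving of $T$, however late the arrival is.

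### 3.1. Commute Times

Lemma 4.2 of SMP says that, for fixed $T'<T$, only $O(\sqrt n)$ nodes have more than $O(\sqrt n)$ nodes within commute time $2T'$. Their argument bounds incoming and outgoing neighbors separately and then splits into two cases. Inequality (2) handles both directions together.

**Corollary 3.2** *Let $T$, $T'$ and $B$ be as in Theorem 3.1. At most $nB$ ordered pairs $(i,j)$ have $c^T_{ij}\le 2T'$. Hence, for any $d>0$, at most $nB/d$ nodes have more than $d$ nodes within commute time $2T'$.*

**Proof:** Let $R$ be the set of these pairs. Since $R$ is symmetric,

$$|R|(T-T')\le\sum_{(i,j)\in R}\Bigl(T-\frac{h^T_{ij}+h^T_{ji}}2\Bigr)=\sum_{(i,j)\in R}\bigl(T-h^T_{ij}\bigr)\le n\,\frac{T(T+1)}2,$$

where the last step applies (2) once for each $i$. Each node counted in the second statement is the first coordinate of more than $d$ pairs in $R$. ∎

Taking $d=\sqrt n$ recovers the lemma of SMP.

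### 3.2. The Exact Worst Case

Keeping track of $|S|$ in the induction gives the best possible bound. This refinement is not needed for the results above, and we prove it in the appendix.

**Theorem 3.3** *Let $T\ge1$ be an integer and let $0\le T'<T$. Over all weighted directed graphs and all nodes $i$, the maximum of $|\{j:h^T_{ij}\le T'\}|$ is*

$$\max\{1,\lfloor 2T'\rfloor\}\quad\text{if } T'<T/2,\qquad\qquad 1+\Bigl\lfloor\frac{T(T-1)}{2(T-T')}\Bigr\rfloor\quad\text{if } T'\ge T/2 .$$

For example, Sarkar and Moore (2007) use $T=10$ and $T'=9.75$. Here the bound of SMP is $400$, Theorem 3.1 gives $220$, and the exact maximum is $181$.

## 4. Sampling

Run $M$ independent walks of length $T\ge 1$ from $i$, and let $\hat h^T_{ij}$ be the sample mean of $\min(\tau_j,T)$. Theorem 3.1 of SMP bounds all the errors $|\hat h^T_{ij}-h^T_{ij}|$ by Hoeffding's inequality and a union bound. We have no simplification of that argument.

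Their Theorem 3.2, on retrieving the top $k$ nodes, compares up to $nk$ pairs of estimates through auxiliary difference variables. It is enough to compare each estimate with one threshold, and this also replaces their $\log(nk/\delta)$ by $\log(n/\delta)$.

**Theorem 4.1** *List the nodes as $v_1,\dots,v_n$ in nondecreasing order of $h^T$ from $i$. Let $1\le k<n$ and $0<\delta<1$, and suppose that $\alpha=h^T_{iv_{k+1}}-h^T_{iv_k}>0$. If $M\ge\frac{2T^2}{\alpha^2}\log(n/\delta)$, then with probability at least $1-\delta$ each of $v_1,\dots,v_k$ has a smaller estimate than each of $v_{k+1},\dots,v_n$.*

The proof is in the appendix.

## 5. Related Work

Sarkar and Moore (2007) introduced truncated hitting times and the recursion (1). The locality theorem, its commute time consequence and the sampling bounds are due to SMP, and theirs is the only earlier proof of locality that we know. Both their proof and ours reflect the fact that a walk meets at most one new node per step. Lang and Henderson (2013) use first-arrival probabilities to approximate a row of the truncated hitting time matrix on very large graphs.

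Summing a first-step recursion over the targets is a known device for untruncated hitting times. With stationary weights on the targets, it shows that Kemeny's constant does not depend on the starting node; see Doyle (2009) and Bini et al. (2017). We apply that device with unit weights and a finite horizon.

The extremal role of directed cycles is also known for untruncated hitting times. Borkar and Miclo (2016) show that a mean hitting time cost is minimized by tracing a Hamiltonian cycle, when one exists. The example behind Theorem 3.3 is such a cycle, entered at a uniformly random point. Our proofs do not rely on any result from these papers.

## 6. Conclusion

Locality of truncated hitting times follows from one inequality: the total saving from any node is at most $1+2+\dots+T$. The inequality comes from summing the defining recursion over the targets, and it gives both the hitting time bound and the commute time bound of SMP.

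## Appendix

**Proof of Theorem 3.3:** Put $A(T,m)=\sum_{r=1}^m\min(r,T)$. This is nondecreasing in $m$, and $A(T,m)=m+A(T-1,m-1)$ for $T,m\ge1$. We claim that if $i\notin S$ and $|S|=m$, then

$$\sum_{j\in S}h^T_{ij}\ge A(T,m). \tag{3}$$

Both sides vanish if $T=0$ or $m=0$. Otherwise we use (1), the identity $h^{T-1}_{kk}=0$, the bound $|S\setminus\{k\}|\ge m-1$ and induction on $T$:

$$\sum_{j\in S}h^T_{ij}=m+\sum_kp_{ik}\sum_{j\in S\setminus\{k\}}h^{T-1}_{kj}\ge m+A(T-1,m-1)=A(T,m).$$

For $m\ge 1$ let $a_m=A(T,m)/m$. By (3), if $m$ nodes other than $i$ are within hitting time $T'$ of $i$, then $a_m\le T'$.

Conversely, take a directed cycle on $m$ nodes (a self-loop if $m=1$), and add a node $i$ with an edge of equal weight to each cycle node. If $k$ is $s$ steps before $j$ on the cycle, where $0\le s<m$, then (1) gives $h^{T-1}_{kj}=\min(s,T-1)$. Hence every cycle node $j$ has

$$h^T_{ij}=\frac1m\sum_{s=0}^{m-1}\bigl(1+\min(s,T-1)\bigr)=a_m .$$

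So the required maximum is $1+m^*$, where $m^*$ is the largest $m\ge1$ with $a_m\le T'$, or $0$ if there is none. Summing the series gives

$$a_m=\frac{m+1}2\quad(m\le T-1),\qquad\qquad a_m=T-\frac{T(T-1)}{2m}\ge\frac T2\quad(m\ge T-1).$$

If $T'<T/2$, no $m\ge T-1$ qualifies. The condition is then $m\le 2T'-1$, so $m^*=\max\{0,\lfloor 2T'\rfloor-1\}$.

If $T'\ge T/2$, the condition for $m\ge T-1$ is $m\le T(T-1)/(2(T-T'))$. The right side is at least $T-1$, so $m^*$ is its integer part. ∎

**Proof of Theorem 4.1:** Hoeffding's inequality (Hoeffding, 1963) states that the mean of $M$ independent variables with values in $[0,T]$ exceeds its expectation by $s>0$ or more with probability at most $\exp(-2Ms^2/T^2)$. The same bound holds for deviations downward.

Let $\theta$ be the midpoint of $h^T_{iv_k}$ and $h^T_{iv_{k+1}}$. Every true hitting time is at distance at least $\alpha/2$ from $\theta$. So each estimate fails to lie strictly on the same side of $\theta$ as its true value with probability at most $\exp(-M\alpha^2/(2T^2))\le\delta/n$. By the union bound, with probability at least $1-\delta$ no estimate fails, and then $\theta$ separates the top $k$ estimates from the rest. ∎
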